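# On Learning in the Presence of an Arbitrary Known Friction

Claude

*Autonomous unpublished manuscript*

## Contents

Acknowledgement

1. Background
2. Friction Model and Problems
3. Preliminaries
4. Mean Estimation: 4.1 Identifiability; 4.2 Non-Identifiability; 4.3 Algorithm; 4.4 Lower Bound
5. Linear Regression
6. Open Problems

References

## Acknowledgement

The friction model and the questions pursued here come from Zhu [16]. Other borrowed ideas are credited where they are used.

## 1. Background

A recorded value is often a many-to-one function of the quantity we care about. Following Rosett's model of market friction [10], Zhu [16] studied a hidden Gaussian sample $z$ that is seen only through $\phi(z)$, for a known *friction function* $\phi$. The positive results of [16] concern the family $\mathcal F$ of functions on $\mathbb R$ whose level sets are intervals. Every non-constant $\phi\in\mathcal F$ identifies the mean [16, Theorem 8]. If in addition $\phi$ preserves information and takes boundedly many values, and a bound on the mean is known, then $T$ stochastic gradient steps bring the log-likelihood within $O(\log T/\sqrt T)$ of its maximum [16, Theorem 16].

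The strongest general results in higher dimension also assume convexity. Fotakis, Kalavasis, Kontonis and Tzamos [6] show that $\tilde O(d/(\alpha^2\xi^2))$ samples give accuracy $\xi$ for convex $\alpha$-information-preserving partitions of $\mathbb R^d$. They also show that fitting the observed distribution is NP-hard for general partitions. Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu [8] prove that a convex partition is unidentifiable exactly when almost all of its cells are slabs in a common direction. They give polynomial-time algorithms for convex information-preserving partitions and for regression with responses reported as intervals. Neither paper needs the partition to be known in advance. Like [16], we do.

Without convexity, the natural benchmark is the two-point testing bound in Hellinger distance $h$ [4, 9]. Compton and Valiant [3] show that in location problems this benchmark is sometimes nearly attainable and sometimes far out of reach. We determine how far it can be from the truth under friction.

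**Summary of Results.** Our main result (Theorem 9) holds for every known Borel friction function, in both Mean Estimation and Linear Regression. It needs no convexity, no information preservation, no bound on the number of values, and no prior bound on the parameter $\theta^*\in\mathbb R^d$. From $n\ge d$ samples, with probability $1-\delta$, our estimator satisfies
$$h^2(\hat\theta,\theta^*)\le C\,\frac{d\log\big(2+\|\theta^*\|+\log(n/d)\big)+\log(1/\delta)}{n}.$$

For constant $\delta$ and $\|\theta^*\|\le R$, this rate is optimal in the worst case over $\phi$, **including the iterated logarithm** (Theorem 16). The lower bound holds for all $R\ge1$ in Linear Regression, with a worst-case design. In Mean Estimation it holds when $R\ge d$ or $\log n\ge d^2$, hence for all $R\ge 1$ when $d=1$. Given a bound on the mean, the likelihood gap of [16] becomes $\tilde O(1/n)$ for every $\phi$ (Corollary 14).

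We also find the best possible form of [16, Theorem 8] among criteria that are invariant under increasing changes of variable. A function on $\mathbb R$ identifies the mean under all such changes if and only if it has no *mirror point* (Theorem 5). This does not decide identifiability for an individual function that has a mirror point.

Given $R$, our estimator uses $O(R^2n^2)$ operations in one-dimensional Mean Estimation, but its cost is exponential in $d$. For Linear Regression with known $R$ we give a polynomial-time algorithm for *separating* functions (Theorem 18). These include all non-constant members of $\mathcal F$ and all finite-valued functions without a mirror point.

## 2. Friction Model and Problems

**Definition 1.** A *friction function* is a Borel map $\phi:\mathbb R^\ell\to\mathbb R$ known to the learner. Write $P_\mu$ for the law of $\phi(z)$ when $z\sim\mathcal N(\mu,I)$. We say that $\phi$ *identifies the mean* if $\mu\mapsto P_\mu$ is injective.

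The known noise variance has been scaled to one. Vector-valued observations are covered, since they can be Borel-coded as real numbers.

### 2.1. Problem Setting 1 – Mean Estimation

Here $\ell=d$, and we observe independent $y_1,\dots,y_n\sim P_{\mu^*}$. The setting of [16] is $d=1$.

### 2.2. Problem Setting 2 – Linear Regression

Here $\ell=1$, and fixed vectors $x_1,\dots,x_n$ span $\mathbb R^d$. We observe $y_i=\phi(x_i\cdot\omega^*+\zeta_i)$ with independent $\zeta_i\sim\mathcal N(0,1)$.

Both problems have the form $y_i\sim P_{A_i\theta^*}$, with $A_i=I$ in the first and $A_i=x_i^\top$ in the second. We use the norm
$$\|\theta\|=\max_i|A_i\theta|,$$
where $|\cdot|$ is the Euclidean norm. Throughout, $n\ge d$ and $\delta\in(0,1)$. The letters $c,C$ denote positive absolute constants, and $\mathcal N(\mu;x)$ and $\mathcal N(\mu;S)$ denote the density and the mass of $\mathcal N(\mu,I)$.

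## 3. Preliminaries

Let $\pi_y$ be the conditional law of $z\sim\mathcal N(0,I)$ given $\phi(z)=y$. For $P_0$-almost every $y$ it has all exponential moments. Hence
$$p_\mu(y)=\int e^{\mu\cdot z-|\mu|^2/2}\,\pi_y(dz)$$
is a version of $dP_\mu/dP_0$ that is positive and real-analytic in $\mu$.

**Definition 2.** The *Hellinger distance* between laws with densities $p,q$ is $h(P,Q)=\|\sqrt p-\sqrt q\|_2$. For parameters we put
$$h^2(\theta,\theta')=\frac1n\sum_{i=1}^n h^2(P_{A_i\theta},P_{A_i\theta'}).$$

Let $\Lambda$ be the product of the uniform law on $\{1,\dots,n\}$ with $P_0$, and set $\Psi(\theta)(i,y)=\sqrt{p_{A_i\theta}(y)}$. Then $h(\theta,\theta')=\|\Psi(\theta)-\Psi(\theta')\|_{L^2(\Lambda)}$.

We use the standard facts that $\mathrm{TV}\le h\le\sqrt2$, that $h^2\le\mathrm{KL}\le\chi^2$, and that $1-h^2/2$ is multiplicative over products. Data processing gives
$$h(\theta,\theta')\le\tfrac12\|\theta-\theta'\|.\tag{3.1}$$

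**Theorem 3** (Warren [13]). *If $s\ge d$, then $s$ real polynomials of degree at most $k$ on $\mathbb R^d$ realize at most $(4eks/d)^d$ sign vectors in $\{-1,+1\}^s$.*

## 4. Mean Estimation

### 4.1. Identifiability

In this subsection and the next, $d=1$. Membership in $\mathcal F$ depends only on the order in which $\phi$ takes its values. We ask what the widest criterion of this kind is.

**Definition 4.** A *reparametrization* is an increasing bijection $g:\mathbb R\to\mathbb R$ such that $g$ and $g^{-1}$ both preserve Lebesgue-null sets. A point $m$ is a *mirror point* of $\phi$ if, for every Borel set $E$,
$$\phi^{-1}(E)\cap(-\infty,m)\text{ is null}\iff\phi^{-1}(E)\cap(m,\infty)\text{ is null}.$$

Informally, $\phi$ takes the same values on both sides of a mirror point.

**Theorem 5.** *The function $\phi\circ g$ identifies the mean for every reparametrization $g$ if and only if $\phi$ has no mirror point.*

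*Proof of sufficiency:* Suppose $\phi\circ g$ gives the same law to $\mu<\nu$. The function $f=\mathcal N(\mu;\cdot)-\mathcal N(\nu;\cdot)$ is positive to the left of $m=(\mu+\nu)/2$ and negative to its right. Its integral over every set $(\phi\circ g)^{-1}(E)$ vanishes. Such a set therefore has positive measure on both sides of $m$ or on neither. So $m$ is a mirror point of $\phi\circ g$, and $g(m)$ is one of $\phi$. □

Necessity is Proposition 8 below. First we make the criterion concrete.

**Definition 6.** We call $\phi$ *separating* if there are a point $m$ and Borel sets $E_0,E_1$ such that the sets $S_j=\phi^{-1}(E_j)$ have positive measure and, up to null sets, $S_0\subseteq(-\infty,m)$ and $S_1\subseteq(m,\infty)$.

**Proposition 7.** *Every non-constant friction function in $\mathcal F$ is separating. A separating function has no mirror point. A finite-valued function with no mirror point is separating.*

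*Proof:* Let $\phi\in\mathcal F$ be non-constant. The complement of any level set has a component $H$ that is a half-line. Since level sets are intervals, $H$ is a union of level sets. Thus $\phi(H)$ and $\phi(H^c)$ are disjoint analytic sets, and Lusin's separation theorem gives a Borel set $E$ with $\phi^{-1}(E)=H$. The sets $H$ and $H^c$ show that $\phi$ is separating.

For the second claim, $S_0$ rules out every point of $[m,\infty)$ as a mirror point, and $S_1$ rules out every point of $(-\infty,m]$.

For the third, let $a_y<b_y$ be the essential infimum and supremum of each level set of positive measure. The mirror points form the set $\bigcap_y(a_y,b_y)$. If this finite intersection is empty, then $b_y\le a_{y'}$ for some $y,y'$, and these two level sets serve as $S_0,S_1$. □

**Example 1.** A step function with consecutive values $1,0,1,2,0,2$ has no convex level set. It still identifies the mean wherever its five jumps are placed, because the level set of $1$ lies to the left of that of $2$.

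### 4.2. Non-Identifiability

**Proposition 8.** *If $\phi$ has a mirror point, then for any $\mu<\nu$ there is a reparametrization $g$ such that $\phi\circ g$ gives $\mu$ and $\nu$ the same law.*

*Proof:* Let $m$ be a mirror point. Let $\lambda_-$ and $\lambda_+$ be the images under $\phi$ of the standard Gaussian measure restricted to the left and to the right of $m$. They have the same null sets, so we can choose $\rho=d\lambda_-/d\lambda_+$ with values in $(0,\infty)$. Define
$$w(x)=\begin{cases}\mathcal N(0;x),&x\le m,\\ \mathcal N(0;x)\,\rho(\phi(x)),&x>m.\end{cases}$$
Then $w$ is positive and integrable, and for every Borel set $E$,
$$\int_{-\infty}^m \mathbb 1_E(\phi)\,w=\int_m^\infty \mathbb 1_E(\phi)\,w.\tag{4.1}$$

Let $f=\mathcal N(\mu;\cdot)-\mathcal N(\nu;\cdot)$, and rescale $w$ so that $\int w=\int|f|$. Define $g$ by
$$\int_{-\infty}^{g(x)}w=\int_{-\infty}^x|f|.$$
This increasing bijection carries $|f|\,dx$ to $w\,dx$. Both measures are equivalent to Lebesgue measure, so $g$ is a reparametrization. It maps $(\mu+\nu)/2$ to $m$, since these are the two medians. Hence $\int \mathbb 1_E(\phi\circ g)\,f$ is the difference of the two sides of (4.1), which is zero. □

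This completes the proof of Theorem 5. In the presence of a mirror point, the positions of the jumps can matter.

**Example 2.** Let $S=(-a,0]\cup[a,\infty)$ and $\phi=\mathbb 1_S$; the case $a=1$ is [16, Example 6]. These functions are reparametrizations of one another, and $0$ is a mirror point of each. We have
$$\tfrac{d}{d\mu}\mathcal N(\mu;S)=\mathcal N(\mu;0)\big(2e^{-a^2/2}\cosh(a\mu)-1\big),$$
so $\phi$ identifies the mean exactly when $a\le\sqrt{2\log2}$.

### 4.3. Algorithm

From now on $d$ and $\phi$ are arbitrary. We use the common notation of Section 2, so the results also cover Linear Regression.

The likelihood need not be concave, so we use a tournament of robust tests in the manner of Le Cam and Birgé [2, 9]. A routine union bound over a net would give the rate $d\log(Rn)/n$. The new ingredient is a much smaller bound on local Hellinger packings that holds for every $\phi$.

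Take $\mathcal R=\{R\}$ if a bound $\|\theta^*\|\le R$ with $R\ge1$ is known. Otherwise take $\mathcal R=\{1,2,4,\dots\}$. For $R\in\mathcal R$, set
$$B_R=2+R+\log(n/d),\qquad \varepsilon_R=11\sqrt{\frac{d\log B_R+\log(1/\delta)}{n}}.$$

---

**Algorithm 1** Tournament under friction

1. For each $R\in\mathcal R$, take a finite $\varepsilon_R$-net of the ball $\{\|\theta\|\le R\}$ in the norm $\|\cdot\|$. Thin it to a maximal subset $\mathcal G_R$ whose pairwise Hellinger distances are at least $\varepsilon_R$.
2. Call $\theta\in\mathcal G_R$ and $\theta'\in\mathcal G_{R'}$ *rivals* if $h(\theta,\theta')\ge20\max(\varepsilon_R,\varepsilon_{R'})$.
3. Say that $\theta$ *beats* $\theta'$ if
$$\sum_{i=1}^n\frac{p_{A_i\theta}(y_i)-p_{A_i\theta'}(y_i)}{p_{A_i\theta}(y_i)+p_{A_i\theta'}(y_i)}>0.$$
4. Return a candidate that beats all its rivals, taken from the smallest possible $R$. If there is none, return $0$.

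---

A candidate with $\varepsilon_R>1$ has no rivals, so only finitely many radii are ever examined.

**Theorem 9** (Main Theorem). *In either problem, let $\phi$ be any friction function, let $\theta^*\in\mathbb R^d$, and let $n\ge d$. With probability at least $1-\delta$, Algorithm 1 with $\mathcal R=\{1,2,4,\dots\}$ returns $\hat\theta$ such that $\|\hat\theta\|\le\max(1,2\|\theta^*\|)$ and*
$$h^2(\hat\theta,\theta^*)\le C\,\frac{d\log\big(2+\|\theta^*\|+\log(n/d)\big)+\log(1/\delta)}{n}.$$
*If $\mathcal R=\{R\}$ with $R\ge\max(1,\|\theta^*\|)$, then $\|\hat\theta\|\le R$, and the same bound holds with $R$ in place of $\|\theta^*\|$.*

We first show that $\Psi$ is locally close to a polynomial, with constants independent of $\phi$ and $d$.

**Lemma 10.** *For every $\theta$ and every integer $k\ge1$, there is a polynomial $T:\mathbb R^d\to L^2(\Lambda)$ of degree less than $k$ such that*
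$$\|\Psi(\theta+v)-T(v)\|_{L^2(\Lambda)}\le\big(3\sqrt k\,\|v\|\big)^k\quad\text{for all }v.$$

*Proof:* Fix $\mu\in\mathbb R^\ell$ and a unit vector $u$. Under $z\sim\mathcal N(\mu,I)$, the variable $g=u\cdot(z-\mu)$ is standard normal. In terms of the Hermite polynomials,
$$\frac{p_{\mu+tu}(y)}{p_\mu(y)}=\mathbb E_\mu\big[e^{tg-t^2/2}\mid y\big]=1+\sum_{j\ge1}a_j(y)\frac{t^j}{j!},\qquad a_j=\mathbb E_\mu[\mathrm{He}_j(g)\mid y].$$
Taking the square root and comparing coefficients of $t^k$ gives
$$\frac{\partial_u^k\sqrt{p_\mu}}{k!}=\sqrt{p_\mu}\sum_{r=1}^k\binom{1/2}{r}\sum_{\substack{j_1+\dots+j_r=k\\ j_1,\dots,j_r\ge1}}\frac{a_{j_1}\cdots a_{j_r}}{j_1!\cdots j_r!}.\tag{4.2}$$

Recall that $\mathrm{He}_j(g)=\mathbb E[(g+\mathrm i g')^j\mid g]$ for an independent standard normal $g'$. For $j\le k$, conditional Jensen yields
$$\|a_j\|_{L^{2k/j}(P_\mu)}\le\big(\mathbb E(g^2+g'^2)^k\big)^{j/(2k)}=(2^kk!)^{j/(2k)}\le(2k)^{j/2}.$$
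By Hölder's inequality, each product $a_{j_1}\cdots a_{j_r}$ in (4.2) has $L^2(P_\mu)$ norm at most $(2k)^{k/2}$.

The sum of the weights $1/(j_1!\cdots j_r!)$ is the coefficient of $t^k$ in $(e^t-1)^r$. Evaluating this series at $t=\log2$ bounds that coefficient by $(\log2)^{-k}$. Since $\sum_{r\ge1}\big|\binom{1/2}{r}\big|=1$, we obtain
$$\frac1{k!}\big\|\partial_u^k\sqrt{p_\mu}\big\|_{L^2(P_0)}\le\Big(\frac{\sqrt{2k}}{\log2}\Big)^k\le(3\sqrt k)^k.$$

This holds for all $\mu$, $u$ and $k$. By polarization, all mixed partial derivatives lie in $L^2(P_0)$. Let $T$ be the pointwise Taylor polynomial of $\Psi$ at $\theta$ of degree $k-1$. The integral form of the remainder and Minkowski's inequality bound the error in the $i$-th component by $(3\sqrt k\,|A_iv|)^k$. Averaging the squares over $i$ finishes the proof. □

Bounding entropy through polynomial approximation and real algebraic geometry goes back to Yomdin; see [14], and [15] for polynomial images. The version we need follows quickly from Theorem 3 and random hyperplanes as in [7].

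**Lemma 11.** *Let $T$ be a polynomial of degree at most $k$ from $\mathbb R^d$ to a real Hilbert space, and let $k,L\ge1$ and $r>0$. If $r\le\|T(v_a)-T(v_b)\|\le Lr$ for all $1\le a<b\le N$, then $N\le(153kL)^{2d}$.*

*Proof:* We may assume $N>e^d$. Translate and rescale so that all the points $T(v_a)$ have norm at most $1$ and are $1/L$-separated. Let $G$ be a standard Gaussian vector in the finite-dimensional span of the coefficients of $T$. Let $g$ be an independent standard normal, and consider the polynomial $\langle G,T(v)\rangle+g$.

The vectors $(T(v_a),1)$ and $(T(v_b),1)$ have norm at most $\sqrt2$ and span a parallelogram of area at least $1/L$. Their angle is therefore at least $1/(2L)$. So the polynomial has opposite signs at $v_a$ and $v_b$ with probability at least $1/(2\pi L)$.

Take $s=\lceil4\pi L\log N\rceil$ independent copies, and note that $d\le s\le14L\log N$. A given pair is separated by no copy with probability at most $N^{-2}$. Hence some choice of the copies gives the $N$ points distinct sign vectors in $\{-1,+1\}^s$. With $x=N^{1/d}$, Theorem 3 gives $x\le56e\,kL\log x\le153kL\sqrt x$. □

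**Proposition 12.** *Let $R,L\ge1$, $0<\varepsilon\le1$ and $k=\lceil\log_2(4/\varepsilon)\rceil$. A subset of $\{\|\theta\|\le R\}$ whose pairwise Hellinger distances lie in $[\varepsilon,2L\varepsilon]$ has at most $(10^7Rk^3L^2)^d$ elements.*

*Proof:* By the usual volume bound, $(13R\sqrt k)^d$ norm balls of radius $1/(6\sqrt k)$ cover the ball of radius $R$. On each of them, Lemma 10 approximates $\Psi$ by a polynomial within $2^{-k}\le\varepsilon/4$. The polynomial images of our points in that ball have pairwise distances in $[\varepsilon/2,5L\varepsilon/2]$. By Lemma 11 there are at most $(765kL)^{2d}$ of them. Finally, $13\cdot765^2<10^7$. □

The statistic in step 3 is that of Suresh [11]. We include its analysis because our samples need not be identically distributed.

**Lemma 13.** *If $h(\theta,\theta^*)\le h(\theta,\theta')/10$, then $\theta$ fails to beat $\theta'$ with probability at most $\exp(-nh^2(\theta,\theta')/60)$.*

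*Proof:* Let $p,q,p^*$ be the $\Lambda$-densities $\Psi(\theta)^2,\Psi(\theta')^2,\Psi(\theta^*)^2$. Put $f=(p-q)/(p+q)$ and $D=\int(p-q)^2/(p+q)$. Then
$$|f|\le1,\qquad D\ge h^2(\theta,\theta'),\qquad \int fp=D/2,\qquad \int f^2p\le D.$$
As $\|\sqrt{p^*}-\sqrt p\|_2\le0.1\sqrt D$, we get $\int f^2p^*\le1.21D$. Cauchy–Schwarz then gives
$$\Big|\int f(p^*-p)\Big|\le0.1\sqrt D\,\big(\|f\sqrt{p^*}\|_2+\|f\sqrt p\|_2\big)\le0.21D,$$
so $\int fp^*\ge0.29D$. Using independence and $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\Big(-\tfrac1{10}\sum_if(i,y_i)\Big)\le\exp\big(n(-0.029+0.0121)D\big)\le e^{-nD/60}.$$
Markov's inequality concludes the proof. □

*Proof of Theorem 9:* Let $R_*$ be the least element of $\mathcal R$ with $R_*\ge\|\theta^*\|$. By (3.1) and the maximality of $\mathcal G_{R_*}$, some $\theta^\circ\in\mathcal G_{R_*}$ has $h(\theta^\circ,\theta^*)\le2\varepsilon_{R_*}$. Thus Lemma 13 applies to $\theta^\circ$ and each of its rivals.

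Fix $R\in\mathcal R$ with $\varepsilon_R\le1$ and an integer $L\ge20$. Consider the rivals in $\mathcal G_R$ whose Hellinger distance from $\theta^\circ$ lies in $[L\varepsilon_R,(L+1)\varepsilon_R)$. Since $\varepsilon_R\ge\sqrt{d/n}$, we have $\lceil\log_2(4/\varepsilon_R)\rceil\le B_R$. Also $B_R\ge\max(3,R)$. By Proposition 12, the number of these rivals is at most
$$\big(10^7B_R^4(L+1)^2\big)^d\le B_R^{d(19+2L)}\le B_R^{dL^2}.$$
The probability that $\theta^\circ$ fails to beat a given one is at most $\exp(-nL^2\varepsilon_R^2/60)\le\delta B_R^{-2dL^2}$. So $\theta^\circ$ beats all its rivals except with probability
$$\delta\sum_{R\in\mathcal R}\sum_{L\ge20}B_R^{-L^2}\le\delta\sum_{R\in\mathcal R}\frac1R\sum_{L\ge20}3^{1-L^2}\le\delta.$$

When it does, the output $\hat\theta$ comes from a radius at most $R_*$. It is not a rival of $\theta^\circ$, because two candidates cannot beat each other. Therefore $\|\hat\theta\|\le R_*$ and $h(\hat\theta,\theta^*)\le22\varepsilon_{R_*}$. For dyadic radii we have $R_*\le\max(1,2\|\theta^*\|)$, and both assertions follow. □

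**Remark 1** (Running time). Suppose $R$ is known. Count each evaluation of $p_\mu(y)$ or $h(P_\mu,P_\nu)$ as one operation; for a step function on $\mathbb R$, both are explicit in terms of the normal distribution function. The net can be chosen with $N\le(1+R\sqrt n)^d$ points, and the rest of the algorithm takes $O(nN^2)$ operations. For one-dimensional Mean Estimation this is $O(R^2n^2)$.

The quantity bounded in [16, Theorem 16] is the population log-likelihood gap, which equals $\mathrm{KL}(P_{\mu^*}\|P_{\hat\mu})$.

**Corollary 14.** *In Mean Estimation with any $\phi$ and a known bound $R\ge\max(1,|\mu^*|)$, with probability at least $1-\delta$,*
$$\mathrm{KL}(P_{\mu^*}\|P_{\hat\mu})\le C(R^2+\log n)\,\frac{d\log B_R+\log(1/\delta)}{n}.$$

*Proof:* We use the elementary inequality
$$x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2.$$
With $x=s^2$, it reads $\log s\le(s-1)(3s-1)/(2s^2)$ for $s\le1$ and $\log s\le(s-1)(3s-1)/(4s-2)$ for $s\ge1$. Both are equalities at $s=1$ and follow by differentiation.

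Put $X=p_{\mu^*}/p_{\hat\mu}$ and $\tau=1+4R^2+\log n$, so that $\mathrm{KL}=\int(X\log X-X+1)\,dP_{\hat\mu}$. The set $\{X\le e^\tau\}$ contributes at most $(2+\tau)h^2(\hat\mu,\mu^*)$. Elsewhere the integrand is at most $\tau e^{-\tau}X^2$. Data processing gives $\int X^2dP_{\hat\mu}\le e^{|\hat\mu-\mu^*|^2}\le e^{4R^2}$, so this part contributes at most $\tau/n$. Now apply Theorem 9. □

Theorem 9 also brackets the cost of recovering the mean itself, one friction function at a time. For $R\ge1$ and $0<\xi<2R$, let
$$\Delta(\xi)=\inf\{h(P_\mu,P_\nu):|\mu|,|\nu|\le R,\ |\mu-\nu|>\xi\}.$$
By compactness, $\Delta(\xi)>0$ whenever $\phi$ identifies the mean. Let $n^*$ be the least number of samples with which some estimator achieves $|\hat\mu-\mu^*|\le\xi$ with probability $1-\delta$ for every $|\mu^*|\le R$.

**Corollary 15.** *If $\phi$ identifies the mean and $0<\xi<R$, then*
$$n^*\le C\,\frac{d\log\big(2+R+\log(2/\Delta(\xi))\big)+\log(1/\delta)}{\Delta(\xi)^2}.$$
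*If also $\Delta(2\xi)<1$, then $n^*\ge\log(1/(4\delta))/(2\Delta(2\xi)^2)$.*

*Proof:* Write $\Delta=\Delta(\xi)$, and let $A\ge1$ be the numerator above divided by $d$. Take $n=\lceil KdA/\Delta^2\rceil$ with $K\ge2$. Then $\log(n/d)\le\log(KA)+2\log(2/\Delta)$, so $\log B_R\le3A+\log K$. For a large absolute constant $K$, Theorem 9 gives $h(\hat\mu,\mu^*)<\Delta$. This forces $|\hat\mu-\mu^*|\le\xi$.

The lower bound is Le Cam's. An estimator yields a test between any two means in the ball that are more than $2\xi$ apart. If their Hellinger distance is $h\le1$, the two errors of any test sum to at least $\frac12(1-h^2/2)^{2n}\ge\frac12e^{-2nh^2}$. □

**Remark 2.** Suppose $\phi$ is $\alpha$-information preserving, in the sense that it retains an $\alpha$ fraction of the total variation distance between any two of the Gaussians. Then $\Delta(\xi)\ge\alpha\xi/3$ for $\xi\le1$. For known $\phi$ and $R$, the $\tilde O(d/(\alpha^2\xi^2))$ sample bound of [6] thus holds without convexity. At constant $\delta$, the only hidden factor is $\log(2+R+\log(2/(\alpha\xi)))$.

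### 4.4. Lower Bound

The logarithmic factor in Theorem 9 cannot be improved.

**Theorem 16.** *Let $n\ge d$ and $R\ge1$. In Mean Estimation, assume also that $R\ge d$ or $\log n\ge d^2$. In each problem there is a finite-valued $\phi$, together with a design in Linear Regression, with the following property. For every estimator, there is $\theta^*$ with $\|\theta^*\|\le R$ such that, with probability at least $1/8$,*
$$h^2(\hat\theta,\theta^*)\ge c\min\Big\{1,\frac{d\log\big(2+R+\log(n/d)\big)}{n}\Big\}.$$

We build a friction function that turns the problem into frequency estimation, where the threshold effect is classical [17]. Replacing a random channel by a fine deterministic partition is in the spirit of [5].

**Lemma 17.** *Let $r>0$, let $M\ge4$ be an integer, and let $0<\eta\le\frac12e^{-M^2/(2r^2)}$. There is a step function $\psi$ on $\mathbb R$ with $4M$ values whose laws satisfy, for all $\mu,\nu\in[-r,r]$,*
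$$\mathrm{TV}(P_\mu,P_\nu)\ge\frac\eta{13}\min\Big\{1,\frac{M|\mu-\nu|}r\Big\},\qquad\mathrm{KL}(P_\mu\|U)\le\eta^2.$$
*Here $U$ is uniform on the $4M$ values.*

*Proof:* Use the labels $y=(j,b,s)\in\{1,\dots,M\}\times\{0,1\}\times\{\pm1\}$. The bound on $\eta$ makes
$$K(y\mid z)=\frac1{4M}\Big(1+s\eta\,e^{j^2/(2r^2)}\cos\big(\tfrac{jz}r-\tfrac{b\pi}2\big)\Big)$$
a probability kernel. For $z\sim\mathcal N(\mu,1)$, its output has law
$$Q_\mu(y)=\frac1{4M}\Big(1+s\eta\cos\big(\tfrac{j\mu}r-\tfrac{b\pi}2\big)\Big).$$
Thus $\chi^2(Q_\mu\|U)=\eta^2/2$. With $t=|\mu-\nu|/r\le2$, we also have
$$\mathrm{TV}(Q_\mu,Q_\nu)\ge\frac\eta{4M}\sum_{j=1}^M\big|e^{\mathrm ij\mu/r}-e^{\mathrm ij\nu/r}\big|=\frac\eta2\cdot\frac1M\sum_{j=1}^M\big|\sin\tfrac{jt}2\big|.$$

If $Mt\le\pi$, the last average is at least $Mt/(2\pi)$, because $\sin(jt/2)\ge jt/\pi$. If $Mt>\pi$, then
$$\sum_{j=1}^M\cos jt\le\frac1{2\sin(t/2)}\le\frac\pi{2t}<\frac M2,$$
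so even the average of $\sin^2(jt/2)$ exceeds $1/4$. In both cases $\mathrm{TV}(Q_\mu,Q_\nu)\ge\frac\eta{4\pi}\min\{1,Mt\}$.

To remove the randomness, cut $[-W,W]$ into intervals of length at most $\tau$. Split each such interval $J$ into $4M$ subintervals of lengths $\int_JK(y\mid z)\,dz$. Let $\psi$ take the corresponding labels on them, and one fixed label outside $[-W,W]$. The function $\mathbb 1\{\psi=y\}-K(y\mid\cdot)$ is bounded by $1$ and integrates to zero on every $J$. Hence, for smooth integrable $G$,
$$\Big|\int\big(\mathbb 1\{\psi=y\}-K(y\mid\cdot)\big)G\Big|\le\tau\int|G'|+\int_{|z|>W}|G|.$$

Apply this to the Gaussian density and to its $\mu$-derivative. For any $\kappa>0$, we can make $P_\mu(y)-Q_\mu(y)$ and its $\mu$-derivative at most $\kappa$ in absolute value on $[-r,r]$. The total variation between the laws of $\mu$ and $\nu$ then changes by at most $2M\kappa|\mu-\nu|\le4Mr\kappa\min\{1,Mt\}$. Since $4\pi<13$ and $\mathrm{KL}\le\chi^2$, a small enough $\kappa$ gives both claims. □

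*Proof of Theorem 16:* In Mean Estimation put $r=R/\sqrt d$ and $n'=n$. In Linear Regression put $r=R$ and $n'=\lceil n/d\rceil$. Let $B=2+R+\log n'$. We first find $M\ge4$ such that
$$\eta^2:=\frac14\min\Big\{e^{-M^2/r^2},\frac{\log M}{n'}\Big\}\ge c\min\Big\{1,\frac{\log B}{n'}\Big\}.\tag{4.3}$$

- If $R\ge\log n'$, the hypotheses give $r\ge\sqrt R$. Take $M=\lceil4r\rceil$. Then $M^2\ge B$ and $e^{-M^2/r^2}\ge e^{-25}$.
- If $R<\log n'$, the hypotheses give $r\ge(\log n')^{-1/4}$. Take $M=\lceil4(\log n')^{1/8}\rceil$. Then $M^8\ge B$ and $M^2/r^2\le25(\log n')^{3/4}$. So $e^{-M^2/r^2}\ge c/\sqrt{n'}$, which is at least a constant times $(\log B)/n'$.

Let $\psi$ be given by Lemma 17. In Mean Estimation, let $\phi$ apply $\psi$ to each coordinate. In Linear Regression, let $\phi=\psi$, and let the $x_i$ cycle through the standard basis.

Let $\Gamma$ consist of $M$ equally spaced points from $-r$ to $r$. Under $\psi$, their laws are pairwise at Hellinger distance at least $\eta/13$. Draw $\theta^*$ uniformly from $\Gamma^d$, so that $\|\theta^*\|\le R$.

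Each coordinate of $\theta^*$ influences at most $n'$ labels, and the coordinates are independent. Its mutual information with the data is therefore at most $n'\eta^2\le\frac14\log M$. By Fano's inequality, any guess of that coordinate is wrong with probability at least
$$1-\frac{\frac14\log M+\log2}{\log M}\ge\frac14.$$

Round each coordinate of $\hat\theta$ to a Hellinger-nearest point of $\Gamma$. The expected number of wrong coordinates is at least $d/4$. So with probability at least $1/8$, at least $d/8$ are wrong. Let $h_j$ be the Hellinger distance under $\psi$ between $\hat\theta_j$ and $\theta^*_j$. Each wrong coordinate has $h_j\ge\eta/26$, so on this event $\sum_jh_j^2\ge cd\eta^2$.

In Mean Estimation,
$$h^2(\hat\theta,\theta^*)\ge2\big(1-e^{-\sum_jh_j^2/2}\big)\ge\tfrac12\min\Big\{1,\sum_jh_j^2\Big\}.$$
In Linear Regression each coordinate is used at least $n/(2d)$ times, so $h^2(\hat\theta,\theta^*)\ge\frac1{2d}\sum_jh_j^2$. In both cases (4.3) gives the claimed bound with probability at least $1/8$ on average over $\Gamma^d$, and hence for some $\theta^*$. □

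**Remark 3.** The factor is also needed for recovering the mean itself. Take $d=1$, $r=R$, a small $\eta$, $M=\lfloor R\sqrt{2\log(1/(2\eta))}\rfloor$ and $\xi=R/M$. Lemma 17 gives $\eta/13\le\Delta(\xi)\le2\eta$. The points of $\Gamma$ are more than $2\xi$ apart, so Fano's inequality gives $n^*\ge(\log M)/(4\eta^2)$ for $\delta=1/8$. This matches the upper bound of Corollary 15 up to a constant.

**Remark 4.** In one dimension the factor is the price of leaving $\mathcal F$. For $\phi\in\mathcal F$ the log-likelihood is concave [16], and a classical argument applies. If the maximum likelihood estimator on $[-R,R]$ has $h(\hat\mu,\mu^*)\ge\varepsilon$, then the nearest point on its side of $\mu^*$ at Hellinger distance $\varepsilon$ is at least as likely as $\mu^*$. By Markov's inequality, this has probability at most $(1-\varepsilon^2/2)^n$ for each side. Hence $h^2\le2\log(2/\delta)/n$ with probability $1-\delta$.

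## 5. Linear Regression

Theorems 9 and 16 determine the worst-case statistical rate for regression. We now give an algorithm for separating $\phi$ that is also polynomial in $d$. It replaces the likelihood by a matching loss, an idea from Auer, Herbster and Warmuth [1].

Take $E_j,S_j$ from Definition 6, and suppose a bound $R\ge\max(1,\|\omega^*\|)$ is known. Define
$$q(t)=\frac{\mathcal N(t;S_1)}{\mathcal N(t;S_0)+\mathcal N(t;S_1)},\qquad\beta=\min_{|t|\le R}\mathcal N(t;S_0\cup S_1),\qquad\gamma=\min_{|t|\le R}q'(t).$$
For $z\sim\mathcal N(t,1)$ we have $q'=q(1-q)\big(\mathbb E[z\mid S_1]-\mathbb E[z\mid S_0]\big)>0$. So $\beta$ and $\gamma$ are positive and depend only on $S_0$, $S_1$ and $R$.

Let $Q$ be an antiderivative of $q$. With $s_i=\mathbb 1\{y_i\in E_0\cup E_1\}$ and $u_i=\mathbb 1\{y_i\in E_1\}$, the function
$$F(\omega)=\sum_{i=1}^n\big(s_iQ(x_i\cdot\omega)-u_i\,x_i\cdot\omega\big)$$
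is convex.

**Theorem 18.** *Let $\phi$ be separating, and let $\hat\omega$ minimize $F$ over $\{\|\omega\|\le R\}$ up to additive error $1$. For every design, with probability at least $1-\delta$,*
$$\frac1n\sum_{i=1}^n\big(x_i\cdot(\hat\omega-\omega^*)\big)^2\le\frac{72(1+4\gamma R)^2}{\gamma^2\beta^2}\cdot\frac{d+\log(1/\delta)}n.$$
*Given an oracle for $q$, such a point is found by $O(R^2n^2)$ projected gradient steps, each of which solves one convex quadratic program.*

*Proof:* Let $V\subseteq\mathbb R^n$ be the $d$-dimensional column space of the design. For feasible $\omega$, let $v\in V$ have entries $v_i=x_i\cdot(\omega-\omega^*)$, so that $|v_i|\le2R$. The variables $e_i=s_iq(x_i\cdot\omega^*)-u_i$ are independent and centered, and each ranges over an interval of length $1$. Since $q'\ge\gamma$ and $\mathbb Es_i\ge\beta$,
$$F(\omega)-F(\omega^*)\ge\frac{\gamma\beta}2|v|^2-G(v),\qquad G(v)=\sum_i\Big(-e_iv_i+\frac\gamma2(\mathbb Es_i-s_i)v_i^2\Big).$$

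Set $K=(1+4\gamma R)\big(\sqrt d+2\sqrt{\log(1/\delta)}\big)$ and $\rho=3K/(\gamma\beta)$. Let $Z$ be the supremum of $G$ over $v\in V$ with $|v|\le\rho$ and $\max_i|v_i|\le2R$.

The linear part of $G$ contributes at most $\rho\,\mathbb E|\mathrm{Proj}_Ve|\le\rho\sqrt d$ to $\mathbb EZ$. For the quadratic part, the map $x\mapsto s_ix^2$ is $4R$-Lipschitz on $[-2R,2R]$. Symmetrization and the Ledoux–Talagrand contraction inequality [12, Chapters 4–5] bound its contribution by $\frac\gamma2\cdot2\cdot4R\rho\sqrt d$. Thus $\mathbb EZ\le(1+4\gamma R)\rho\sqrt d$.

The functional Hoeffding inequality [12, Theorem 3.26] states that a supremum $Z$ of sums of independent bounded terms satisfies $\Pr[Z\ge\mathbb EZ+x]\le e^{-x^2/(4\sigma^2)}$. Here $\sigma^2$ is the supremum of the sum of the squared ranges of the terms. The $i$-th term of $G(v)$ has range at most $(1+\gamma R)|v_i|$, so $\sigma\le(1+\gamma R)\rho$. Hence $Z\le K\rho$ with probability at least $1-\delta$.

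On this event, every feasible $\omega$ with $|v|=\rho$ satisfies
$$F(\omega)-F(\omega^*)\ge\frac{K\rho}2=\frac{3K^2}{2\gamma\beta}>1,$$
where the last step uses $K^2\ge16\gamma R$. By convexity, $F-F(\omega^*)\le1$ on the whole segment from $\omega^*$ to $\hat\omega$. So $|v|<\rho$ at $\hat\omega$, which gives the stated bound.

Finally, regard $F$ as a function of $(x_i\cdot\omega)_i\in V\cap[-R,R]^n$. This polytope has diameter at most $2R\sqrt n$, and the gradient has norm at most $\sqrt n$. Averaged projected gradient descent therefore reaches error $1$ in $O(R^2n^2)$ steps. □

## 6. Open Problems

- Theorem 5 settles the identifiability question of [16] only up to reparametrization. How hard is it to decide whether a given step function with a mirror point identifies the mean?
- What is the worst-case rate for Mean Estimation when $R<d$ and $\log n<d^2$? Theorem 9 applies there, but Theorem 16 does not.
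- Can the rate of Theorem 9 be attained in one dimension when $\phi$ is unknown and only the observed level sets are available, as in [6, 8]?
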